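\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand\norm[1]{\left\| #1\right\|}

\newtheorem{definition}{\sc Definition}[section]
\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lemma}{\sc Lemma}[section]

\begin{document}

\title[A controllability criterion for the strongly damped wave equation]{A Sharp Criterion for the Approximate Controllability of the Strongly Damped Semilinear Wave Equation with Impulses, Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the interior approximate controllability of the wave equation with damping $(-\Delta)^{1/2}w_t$ and an undelayed, locally Lipschitz nonlinearity $h(w)$. No growth restriction on $h$ is needed when the state space is built on $L^q$ with $q$ larger than the dimension. We single out a class of \emph{obstructive} nonlinearities by two conditions on the convex or concave envelope of $h$: an eigenvalue inequality and a Keller--Osserman condition. For every other $h$, in particular for every odd or monotone one, the system is approximately controllable in any time and from any open set, also in the presence of impulses, memory and terms with a positive delay. For obstructive $h$, under a mild regularity assumption on the control region, the equation without these extra terms is not approximately controllable in any time. For globally Lipschitz nonlinearities we also show that the delay may be zero.
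\end{abstract}

\maketitle

\section{Introduction}

A basic question in control theory is which perturbations a controllable linear system can absorb. Impulses, memory and delayed forces are often harmless, because during a sufficiently short final time interval they do not react to the motion produced by the control. A force that depends on the present state does react, and if it is superlinear it may defeat every control. In this paper we determine when this happens for the strongly damped wave equation.

Let $\Omega\subset\R^N$ $(N\ge1)$ be a bounded domain, with no regularity assumed, and let $\varpi\subset\Omega$ be open and nonempty. Given $\eta,\gamma,\tau>0$, $r\ge0$ and $0<t_1<\dots<t_p<\tau$, we consider in $(0,\tau)\times\Omega$ the equation
\begin{equation}\label{eq:wave}
\begin{split}
w_{tt}+\eta(-\Delta)^{1/2}w_t-\gamma\Delta w={}&1_\varpi u+h(w)+\int_0^tM(t,s)g(w(s-r))\,ds\\
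&+f(t,w(t-r),w_t(t-r),u),
\end{split}
\end{equation}
with the boundary condition, history and impulses
\begin{equation}\label{eq:initial}
\left\{\begin{array}{ll}
w=0&\text{on }(0,\tau)\times\partial\Omega,\\
(w,w_t)=\Phi&\text{on }[-r,0]\times\Omega,\\
w_t(t_k^+)=w_t(t_k^-)+I_k(t_k,w(t_k),w_t(t_k^-),u(t_k)),&k=1,\dots,p.
\end{array}\right.
\end{equation}
Here $(-\Delta)^{1/2}$ is the square root of the Dirichlet Laplacian. For $2\le q<\infty$ the state space is
$$
\Z_q=\{(w,v)\in H_0^1(\Omega)\times L^q(\Omega):(-\Delta)^{1/2}w\in L^q(\Omega)\},
$$
with norm $\|(-\Delta)^{1/2}w\|_q+\|v\|_q$. Thus $\Z_2$ is the energy space. We make the following assumptions.
\begin{itemize}
\item[(H1)] The function $h:\R\to\R$ is locally Lipschitz. If $q\le N$, then also $|h'(s)|\le C(1+|s|)^{\kappa-1}$ a.e., for some $\kappa\ge1$ with $\kappa(N-q)<N$.
\item[(H2)] $M\in L^\infty((0,\tau)^2)$, the real functions $f,g,I_k$ are continuous, and
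$$
|f(t,w,v,u)|+|g(w)|+|I_k(t_k,w,v,0)|\le\beta(w,v),
$$
where $\beta:\R^2\to\R$ is continuous and $(w,v)\mapsto\beta(w(\cdot),v(\cdot))$ maps bounded subsets of $\Z_q$ to bounded subsets of $L^q(\Omega)$.
\end{itemize}
One may always take $\beta=a_0\sqrt{w^2+v^2}+b_0$. If $q>N$, then (H1) puts no limit on the growth of $h$, and one may take $\beta=\beta_0(w)(1+|v|)$ with any continuous $\beta_0$.

The left side of \eqref{eq:wave} is the standard model of a structurally damped elastic system \cite{CT}. Larez, Leiva and Rebaza \cite{LLR} proved that the linear equation is approximately controllable. Sublinear perturbations with impulses were treated with Rothe's fixed point theorem by Larez, Leiva, Rebaza and R\'ios \cite{LLRR}, and Duque, Uzc\'ategui, Leiva and Camacho \cite{DULC} used that theorem to add delays and nonlocal conditions. Our starting point is the theorem of Guevara and Leiva \cite{GL}, which gives approximate controllability of \eqref{eq:wave}--\eqref{eq:initial} in $\Z_2$ when $h=0$, $r>0$, $f$ grows at most linearly and the problem is globally well posed. Their abstract version \cite{GL2} allows faster growth in the delayed state. Both proofs follow the technique of Bashirov et al.\ \cite{BG} and steer during a time shorter than $r$, so they do not reach an unbounded term $h(w(t))$.

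We use instead the nonlocality of the damping. The antilocality of square roots of elliptic operators goes back to Segal and Goodman \cite{SG} and Masuda \cite{Ma}. Strong approximation properties of nonlocal equations were discovered by Dipierro, Savin and Valdinoci \cite{DSV}, and derived from unique continuation in \cite{GSU,RS}. Closest to our setting are the Runge approximation theorems for \emph{linear} wave equations with fractional damping of Li and Zhang \cite{LZ} and Zimmermann \cite{Zi}.

For the nonlinear equation, this mechanism removes every restriction on the final state except one, which comes from integrating the equation in time. To describe when that restriction is effective, put
$$
\Lambda=\inf\left\{\|\nabla\varphi\|_2^2:\ \varphi\in H_0^1(\Omega),\ \|\varphi\|_2=1,\ \varphi=0\text{ a.e. in }\varpi\right\}\in(0,\infty].
$$
We call $\varpi$ \emph{regular} if $\Lambda$ equals the first Dirichlet eigenvalue $\lambda_1(\Omega_0)$ of $\Omega_0=\Omega\setminus\overline\varpi$, with $\lambda_1(\emptyset)=\infty$. This holds, for instance, if $\partial\varpi$ has measure zero and $\Omega_0$ has a Lipschitz boundary. Let $h_*$ be the convex envelope of $h$, that is, the supremum of its affine minorants. It is either finite everywhere or identically $-\infty$. We write $s^\pm=\max(\pm s,0)$.

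\begin{definition}\label{def:obs}
The function $h$ has \emph{property (O)} if $h_*$ is finite and
\begin{gather}
\sigma:=\lim_{s\to+\infty}\frac{h_*(s)}{s}>\gamma\Lambda,\label{eq:slope}\\
\int_1^\infty\left(\int_0^s\big(1+h_*(-t)^+\big)\,dt\right)^{-1/2}ds<\infty,\label{eq:KO}
\end{gather}
where $\sigma=+\infty$ is allowed. It is \emph{obstructive} if $h$ or $\check h(s):=-h(-s)$ has property (O).
\end{definition}

Our main result, Theorem \ref{main}, assumes (H1) and (H2). It says that if $h$ is not obstructive and $r>0$, then \eqref{eq:wave}--\eqref{eq:initial} is approximately controllable in every time. Conversely, if $h$ is obstructive and $\varpi$ is regular, controllability fails in every time already for $M=f=I_k=0$. The case $h=0$, $q=2$ is the theorem of \cite{GL}, with (H2) in place of the well-posedness assumption.

Property (O) forces $h(s)\to+\infty$ as $|s|\to\infty$. Hence, for $q>N$, the system is controllable for $h(w)=\pm|w|^{\nu-1}w$ with any $\nu\ge1$ and for $h(w)=\pm e^w$, in every dimension. In particular, the control prevents blow-up. By contrast, approximate controllability of the heat equation fails for some odd monotone nonlinearities of order $|s|\log^\nu|s|$, $\nu>2$ \cite{FZ}. Our second result, Theorem \ref{nodelay}, removes the hypothesis $r>0$ when $q=2$ and $f,g,h$ are globally Lipschitz in the state.

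Section \ref{sec:form} contains the functional setting, Section \ref{sec:lin} the linear results and Section \ref{sec:semi} the two theorems. Examples are given in Section \ref{sec:final}. Throughout, controllability has the following meaning.

\begin{definition}[Approximate controllability]
A \emph{control} is a function $u\in L^q((0,\tau)\times\Omega)$ that vanishes for $x\notin\varpi$ and for $t$ near each $t_k$, so that $u(t_k)=0$. System \eqref{eq:wave}--\eqref{eq:initial} is approximately controllable in $\Z_q$ on $[0,\tau]$ if, given $\Phi\in C([-r,0];\Z_q)$, $z_1\in\Z_q$ and $\epsilon>0$, there is a control whose mild solution $z=(w,w_t)$ exists on all of $[0,\tau]$ and satisfies $\norm{z(\tau)-z_1}_{\Z_q}<\epsilon$.
\end{definition}

\section{Formulation of the Problem}\label{sec:form}

Let $\A$ be the Dirichlet realization of $-\Delta$ in $L^2(\Omega)$, defined by its quadratic form, and let $\B=\A^{1/2}$. We write $E=\Omega\setminus\varpi$ and extend functions on $E$ by zero.

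We recall some standard facts. The semigroups $e^{-t\A}$ and $e^{-t\B}$ are symmetric, positivity preserving and contractive on every $L^s(\Omega)$, and strongly continuous for $s<\infty$. The kernel of $e^{-t\A}$ is dominated by the Gaussian kernel, and $\Omega$ is bounded. Hence, for $\alpha>0$, the positivity preserving operator
\begin{equation}\label{eq:sob}
\A^{-\alpha}:L^{s}(\Omega)\to L^{\tilde s}(\Omega)\quad\text{is bounded if}\quad 0\le\frac1s-\frac1{\tilde s}<\frac{2\alpha}N .
\end{equation}
Thus $\|\B w\|_q$ controls $\|w\|_\infty$ if $q>N$, and $\|w\|_{\kappa q}$ if $q\le N$. By (H1), the map $(w,v)\mapsto h(w)$ from $\Z_q$ to $L^q(\Omega)$ is Lipschitz on bounded sets.

Put $\D=\A^{-1}L^\infty(\Omega)$. If $m\in\D$, then $m$, $\B m$ and $\A m$ are bounded. The space $\D$ contains the compactly supported $C^{1,1}$ functions and the range of $e^{-\epsilon\A}$, $\epsilon>0$. In particular $\D\times\D$ is dense in $\Z_q$. Let
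$$
Lw=w_{tt}+\eta\B w_t+\gamma\A w,
$$
and let $T(t)$ be the semigroup on $\Z_2$ that solves $Lw=0$.

\begin{prop}\label{semigroup}
$T(t)$ is a strongly continuous semigroup on $\Z_q$, and $C_0:=\sup_{t\ge0}\norm{T(t)}_{\Z_q\to\Z_q}<\infty$.
\end{prop}

\begin{proof}
We use the following case of the multiplier theorem of Duong, Ouhabaz and Sikora \cite{DOS}, valid for the Dirichlet Laplacian on any open set. If $|\lambda^j\Psi^{(j)}(\lambda)|\le1$ for $\lambda>0$ and $0\le j\le N+1$, then $\Psi(\A)$ is bounded on $L^s(\Omega)$, $1<s<\infty$, with a bound independent of $\Psi$.

In the variables $(\B w,v)$, the operator $T(t)$ is the matrix function of $\A$ with symbol
$$
\exp\big(t\sqrt\lambda\,\mathbf R\big),\qquad \mathbf R=\begin{pmatrix}0&1\\-\gamma&-\eta\end{pmatrix}.
$$
Both eigenvalues of $\mathbf R$ have negative real part. So the entries satisfy the multiplier condition up to a constant, which by scaling does not depend on $t$. This proves the bound. For bounded $(\B w,v)$, continuity in $t$ follows by interpolating between $L^2$ and $L^{2q}$. The general case follows by density.
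\end{proof}

Fix an interval $[a,b]$ and let $Q=(a,b)\times\Omega$. A \emph{path} is a function $w\in C^1([a,b];L^2(\Omega))$ such that $z_w:=(w,w_t)\in C([a,b];\Z_q)$. Let $\Y$ be the space of paths with $Lw\in L^q(Q)$. Projecting on the eigenfunctions of $\A$, we see that for $F\in L^q(Q)$ the equation $Lw=F$ is equivalent to
\begin{equation}\label{eq:duhamel}
z_w(t)=T(t-a)z_w(a)+\int_a^tT(t-s)(0,F(s))\,ds .
\end{equation}
A \emph{mild solution} of \eqref{eq:wave}--\eqref{eq:initial} belongs to $\Y$ and solves \eqref{eq:wave} on each interval between consecutive points of $0,t_1,\dots,t_p,\tau$. At each $t_k$ the displacement is continuous and the velocity jumps as in \eqref{eq:initial}.

Define the bounded operator $P:\Z_q\to L^q(\Omega)$ by $P(w,v)=v+\eta\B w$. Since $Lw=(Pz_w)'+\gamma\A w$, every $w\in\Y$ satisfies
\begin{equation}\label{eq:momentum}
\int_a^bLw\,dt=Pz_w(b)-Pz_w(a)+\gamma\A\int_a^bw\,dt .
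\end{equation}
In particular, the last term belongs to $L^q(\Omega)$.

We shall consider maps $\N$ from paths to $L^q(Q)$ with the following properties.
\begin{itemize}
\item[(N1)] For each $R$ there is $C_R$ such that, if $z_w$ and $z_{\tilde w}$ are bounded by $R$, then for a.e.\ $t$
$$
\norm{\N(w)(t)-\N(\tilde w)(t)}_q\le C_R\max_{a\le s\le t}\norm{z_w(s)-z_{\tilde w}(s)}_{\Z_q}.
$$
\item[(N2)] If $w=\tilde w$ on $(a,b)\times E$, then $\N(w)=\N(\tilde w)$ there.
\end{itemize}
Under (N1), Gronwall's lemma shows that $Lw=\N(w)$ has at most one solution with a given initial state. In the next lemma $\theta_\delta=\delta^{-1}1_{(b-\delta,b)}$. What matters is that the factor in front of $\|d\|_q$ depends neither on $\N$ nor on $\zeta$.

\begin{lemma}\label{stability}
Let $\N$ satisfy (N1), let $\zeta$ be a path, $d\in L^q(\Omega)$ and $0<\epsilon<1$. There are $\delta\in(0,b-a)$ and $\alpha>0$, depending on $\N$ only through the constants $C_R$, such that for every $S\in L^q(Q)$ with $\int_a^b\|S\|_q\,dt\le\alpha$ the problem
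\begin{equation}\label{eq:error}
Le=\N(\zeta+e)-\N(\zeta)-\theta_\delta d-S,\qquad z_e(a)=0,
\end{equation}
has a solution $e\in\Y$ with $\max_t\norm{z_e(t)}_{\Z_q}\le C_0\|d\|_q+\epsilon$.
\end{lemma}

\begin{proof}
Let $R=\max_t\|z_\zeta(t)\|_{\Z_q}+C_0\|d\|_q+1$, $c=C_0C_R$, and
$$
\mu(t)=C_0\alpha e^{c(t-a)}+C_0\|d\|_q\,e^{c(t-b+\delta)}1_{\{t>b-\delta\}} .
$$
Choose $\alpha$ and $\delta$ so small that $\mu(b)\le C_0\|d\|_q+\epsilon$. The function $\mu$ is nondecreasing and
$$
\mu(t)=c\int_a^t\mu(s)\,ds+C_0\alpha+C_0\|d\|_q1_{\{t>b-\delta\}} .
$$
Therefore the map obtained by inserting the right side of \eqref{eq:error} in \eqref{eq:duhamel} preserves the complete set of paths with $\|z_e(t)\|_{\Z_q}\le\mu(t)$ for all $t$. On this set its $n$-th iterate has Lipschitz constant at most $c^n(b-a)^n/n!$, so it has a fixed point.
\end{proof}

\section{Controllability of the Linear System}\label{sec:lin}

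A motion confined to $\varpi$ exerts, through the damping, a force on the uncontrolled region $E$. We show here that any force with zero time average can be approximated in this way. The first lemma is the classical antilocality property \cite{SG,Ma} in dual form. We include the proof because we need it in $L^q$ on an arbitrary domain.

\begin{lemma}\label{antilocal}
The set $\{(\B\psi)|_E:\psi\in C_c^\infty(\varpi)\}$ is dense in $L^q(E)$.
\end{lemma}

\begin{proof}
Let $\varphi\in L^{q'}(E)$ annihilate this set, where $q'=q/(q-1)$. Put $U(\cdot,y)=e^{-y\B}\varphi$ for $y>0$ and $U=0$ for $y\le0$. For $\psi\in C_c^\infty(\Omega)$ and $\theta\in C_c^\infty(\R)$ we have
$$
\frac{d}{dy}\left[e^{-y\B}(\theta'\psi+\theta\B\psi)\right]=e^{-y\B}(\theta''\psi+\theta\Delta\psi),
$$
and the right side is continuous with values in $L^q(\Omega)$. Integrating over $y>0$ and pairing with $\varphi$ gives
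$$
\iint U\,\Delta_{x,y}(\psi\theta)\,dx\,dy=-\theta'(0)\int_\Omega\varphi\psi-\theta(0)\int_\Omega\varphi\,\B\psi .
$$
This vanishes if $\theta$ is supported in $(0,\infty)$, and also if $\psi$ is supported in $\varpi$. By Weyl's lemma, $U$ is harmonic in the connected open set $(\Omega\times(0,\infty))\cup(\varpi\times\R)$. It is zero for $y<0$, hence everywhere. Letting $y\to0^+$ we get $\varphi=0$.
\end{proof}

\begin{lemma}\label{runge}
Let $\rho\in L^1(a,b;L^q(E))$ with $\int_a^b\rho\,dt=0$, and let $\alpha>0$. There is $\psi\in C_c^\infty((a,b)\times\varpi)$ such that $\int_a^b\|\rho+1_EL\psi\|_q\,dt\le\alpha$.
\end{lemma}

\begin{proof}
Approximate $\rho$ by a finite sum $\sum\rho_i(t)e_i(x)$ with $\rho_i\in C_c^\infty(a,b)$ and $e_i\in L^q(E)$. Fix $0\le\rho_0\in C_c^\infty(a,b)$ with integral one and replace $\rho_i$ by $\rho_i-\rho_0\int\rho_i$. Since $\int\rho\,dt=0$, this at most doubles the error. Now $\rho_i=\theta_i'$ with $\theta_i\in C_c^\infty(a,b)$. For $\psi_i\in C_c^\infty(\varpi)$ we have $L(\theta_i\psi_i)=\eta\theta_i'\B\psi_i$ on $(a,b)\times E$. By Lemma \ref{antilocal}, choose $\psi_i$ with $\eta\B\psi_i$ close to $-e_i$ in $L^q(E)$, and take $\psi=\sum\theta_i\psi_i$.
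\end{proof}

For the case $r=0$ we also need to control a stationary equation with a potential.

\begin{lemma}\label{elliptic}
Let $c_1>0$. For $\|c\|_{L^\infty(\Omega)}\le c_1$ define $G_c:L^2(\Omega)\to L^2(E)$ by $G_cy=(\gamma y-c\A^{-1}y)|_E$. Then $G_c$ has a right inverse $\Gamma_c$ whose norm is bounded independently of $c$. If $c^{(j)}\to c$ a.e.\ and $\|c^{(j)}\|_\infty\le c_1$, then $\Gamma_{c^{(j)}}\to\Gamma_c$ in norm.
\end{lemma}

\begin{proof}
We have $G_c^*\varphi=\gamma\varphi-\A^{-1}(c\varphi)$. We claim that $\|G_c^*\varphi\|_2\ge\nu\|\varphi\|_2$ with $\nu>0$ independent of $c$. Otherwise there are $c^{(j)}$ and unit vectors $\varphi_j\in L^2(E)$ with $G_{c^{(j)}}^*\varphi_j\to0$. Since $\A^{-1}$ is compact, along a subsequence $\varphi_j\to\varphi$ strongly and $c^{(j)}\to c$ weakly-$*$. Then $\gamma\A\varphi=c\varphi$, $\varphi=0$ in $\varpi$ and $\|\varphi\|_2=1$. This contradicts unique continuation: an $H^2_{\rm loc}$ solution of $|\Delta\varphi|\le C|\varphi|$ in a domain that vanishes on a nonempty open subset is zero \cite[Section 17.2]{Ho}.

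Thus $\Gamma_c=G_c^*(G_cG_c^*)^{-1}$ is a right inverse of norm at most $1/\nu$. Finally, bounded a.e.\ convergence gives strong convergence of the multiplication operators. By compactness of $\A^{-1}$, it gives norm convergence of $G_{c^{(j)}}$, and so of $\Gamma_{c^{(j)}}$.
\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semi}

In this section we prove the two theorems. Lemma \ref{runge} makes the solution follow, outside $\varpi$, any path that satisfies the equation there \emph{on average in time}. The large motions this requires take place inside $\varpi$, where the control cancels the nonlinearity. Finding such a path is a stationary problem, which we solve by convex duality.

\begin{teo}\label{main}
Let $2\le q<\infty$, let $h$ satisfy (H1) and let $\tau>0$.
\begin{enumerate}
\item[(a)] If $h$ is not obstructive, then for every $r>0$ and all $M,f,g,I_k$ satisfying (H2), system \eqref{eq:wave}--\eqref{eq:initial} is approximately controllable in $\Z_q$ on $[0,\tau]$.
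\item[(b)] If $h$ is obstructive, $\varpi$ is regular and $M=f=I_k=0$, then for every initial state there is a constant $v_1\in\R$ such that $\norm{z(\tau)-(0,v_1)}_{\Z_2}\ge1$ for every control whose solution exists on $[0,\tau]$. In particular, the system is not approximately controllable.
\end{enumerate}
\end{teo}

\begin{teo}\label{nodelay}
Let $r=0$, $q=2$, and assume (H2). Let $g$ and $h$ be globally Lipschitz, and let $f$ be globally Lipschitz in $(w,v)$, uniformly in $(t,u)$. Then \eqref{eq:wave}--\eqref{eq:initial} is approximately controllable in $\Z_2$ on $[0,\tau]$, for any $\tau>0$.
\end{teo}

\subsection{Reduction to a stationary problem}

Given $\N$, the \emph{defect} of $\zeta\in\Y$ is
$$
d(\zeta)=1_E\int_a^b\big(L\zeta-\N(\zeta)\big)\,dt .
$$

\begin{prop}\label{tracking}
Let $\N$ satisfy (N1) and (N2), let $\zeta\in\Y$ and $0<\epsilon<1$. There is $w\in\Y$ such that $Lw=\N(w)$ on $(a,b)\times E$, $z_w(a)=z_\zeta(a)$ and
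$$
\norm{z_w(b)-z_\zeta(b)}_{\Z_q}\le C_0\norm{d(\zeta)}_q+\epsilon .
$$
\end{prop}

\begin{proof}
Take $\delta$ and $\alpha$ from Lemma \ref{stability}, applied to $1_E\N$ and $d=d(\zeta)$. The function $\rho=1_E(L\zeta-\N(\zeta))-\theta_\delta d$ has zero time integral. Take $\psi$ from Lemma \ref{runge}, put $S=\rho+1_EL\psi$, and let $e$ be the corresponding solution of \eqref{eq:error}. Then $w=\zeta+e+\psi$ satisfies on $(a,b)\times E$
$$
Lw=\N(\zeta+e)+\rho+L\psi-S=\N(\zeta+e)=\N(w),
$$
the last equality by (N2). The other claims hold because $\psi$ vanishes near $t=a$ and $t=b$.
\end{proof}

For $\N(w)=h(w)+F$, the attainable states are described by the closed convex set
$$
\K=\overline{\operatorname{conv}}\,\{(h(m)-\gamma\A m)|_E:\ m\in\D\}\subset L^q(E).
$$
The convex hull arises by switching in time, as in the classical relaxation of control systems; see \cite{AS} for its use in partial differential equations.

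\begin{prop}\label{reachable}
Assume (H1), and let $F\in L^q(Q)$, $z_0\in\Z_q$. Let $\mathcal R$ be the set of states $z_w(b)$, where $w\in\Y$, $z_w(a)=z_0$ and $Lw=h(w)+F$ on $(a,b)\times E$. Then $z_1\in\Z_q$ belongs to the closure of $\mathcal R$ if and only if
\begin{equation}\label{eq:closure}
\Big(Pz_1-Pz_0-\int_a^bF\,dt\Big)\Big|_E\in(b-a)\K .
\end{equation}
\end{prop}

\begin{proof}
Let $z_1=z_w(b)\in\mathcal R$ and $m_\epsilon(t)=e^{-\epsilon\A}w(t)\in\D$. The restriction to $E$ of $\int_a^b(h(m_\epsilon)-\gamma\A m_\epsilon)\,dt$ lies in $(b-a)\K$. Since $\A\int w\,dt\in L^q(\Omega)$, this integral tends in $L^q(\Omega)$ to $\int h(w)\,dt-\gamma\A\int w\,dt$ as $\epsilon\to0$. Now \eqref{eq:momentum} gives \eqref{eq:closure}, which is a closed condition on $z_1$.

Conversely, assume \eqref{eq:closure} and let $0<\epsilon<1$. Every convex combination is the mean value of a step function. So there are a step function $\xi:(a,b)\to\D$ and a state $\tilde z=(\tilde w,\tilde v)\in\D\times\D$ with $\|\tilde z-z_1\|_{\Z_q}<\epsilon$ such that
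$$
d_\infty:=1_E\Big(P\tilde z-Pz_0-\int_a^b\big(F+h(\xi)-\gamma\A\xi\big)\,dt\Big)
$$
satisfies $\|d_\infty\|_q<\epsilon$.

Let $y$ solve $Ly=0$, $z_y(a)=z_0$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Let $\chi_n:[a,b]\to[0,1]$ be smooth, vanish near $a$, $b$ and the jumps of $\xi$, and equal $1$ at distance at least $1/n$ from these points. For $n>1/(b-a)$ put
\begin{equation}\label{eq:path}
\zeta_n(t)=\chi(n(t-a))\,y(t)+\chi_n(t)\xi(t)+\chi(n(b-t))\big(\tilde w+(t-b)\tilde v\big).
\end{equation}
For smooth $\theta(t)$ we have $L(\theta y)=\theta''y+2\theta'y_t+\eta\theta'\B y$. Hence $\zeta_n\in\Y$, and $\zeta_n$ joins $z_0$ to $\tilde z$.

The norms $\|\B\zeta_n(t)\|_q$ are uniformly bounded, and $\zeta_n(t)=\xi(t)$ outside a set of times of measure $O(1/n)$. Therefore $\int h(\zeta_n)\,dt\to\int h(\xi)\,dt$ in $L^q(\Omega)$. Next, $\gamma\A y=-(Pz_y)'$, so integration by parts gives
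$$
\gamma\A\int_a^b\chi(n(t-a))y(t)\,dt=Pz_0+\int_0^1\chi'(s)Pz_y(a+s/n)\,ds\longrightarrow0
$$
in $L^q(\Omega)$. Consequently $\A\int\zeta_n\,dt\to\int\A\xi\,dt$. By \eqref{eq:momentum}, the defects for $\N(w)=h(w)+F$ satisfy $d(\zeta_n)\to d_\infty$. For large $n$, Proposition \ref{tracking} gives a point of $\mathcal R$ within $(C_0+2)\epsilon$ of $z_1$.
\end{proof}

\subsection{The stationary problem}

\begin{prop}\label{full}
If $h$ is continuous and not obstructive, then $\K=L^q(E)$.
\end{prop}

\begin{proof}
Suppose $\K\ne L^q(E)$. By the Hahn--Banach theorem there are a constant $C$ and $0\ne\varphi\in L^{q'}(\Omega)$, vanishing in $\varpi$, such that
\begin{equation}\label{eq:HB}
\int_\Omega\varphi\,\big(\gamma\A m-h(m)\big)\le C\qquad\text{for all }m\in\D .
\end{equation}
We show that $h$ is obstructive. Note that $\varphi$ cannot solve $-\Delta\varphi=\lambda\varphi$ in $\Omega$ in the sense of distributions for a constant $\lambda$, since it would then be analytic and hence zero.

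\emph{Step 1: passing to the convex envelope.} Let $\xi_1,\dots,\xi_n\in C_c^\infty(\Omega)$ have sum zero. Averaging \eqref{eq:HB} over the functions $m+\xi_i$ gives
\begin{equation}\label{eq:average}
\int_\Omega\varphi\Big(\gamma\A m-\frac1n\sum_{i=1}^nh(m+\xi_i)\Big)\le C .
\end{equation}
By bounded a.e.\ approximation of $\xi_1,\dots,\xi_{n-1}$, this remains true for all $\xi_i\in L^\infty(\Omega)$ with sum zero.

Let $h_j(s)$ and $h^j(s)$ be the minimum and the maximum of $2^{-j}\sum_{i=1}^{2^j}h(s+s_i)$ over all real $s_i$ with $\sum s_i=0$ and $|s_i|\le j$. The continuous functions $h_j$ decrease to a limit that lies below $h$ and above every affine minorant of $h$. Concatenating two families shows that this limit is midpoint convex. Being locally bounded above, it is either finite and convex or identically $-\infty$. So it equals $h_*$. Likewise $h^j$ increases to the concave envelope $h^*$.

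Fix $j$ and $\epsilon>0$, and take a dense sequence in the compact set of admissible vectors $(s_i)$. At each $x$, let $(\xi_i(x))$ be the first vector of the sequence whose average at $s=m(x)$ is within $\epsilon$ of $h_j(m(x))$ if $\varphi(x)>0$, and within $\epsilon$ of $h^j(m(x))$ otherwise. These functions are measurable. Insert them in \eqref{eq:average}, let $\epsilon\to0$ and then $j\to\infty$. Monotone convergence yields
$$
\int_\Omega\varphi\big(\gamma\A m-h(m)\big)+\int_\Omega\varphi^+\,(h-h_*)(m)+\int_\Omega\varphi^-\,(h^*-h)(m)\le C .
$$
Hence $h_*$ is finite if $\varphi^+\ne0$, and $h^*$ is finite if $\varphi^-\ne0$.

If both were finite, $h$ would lie between two affine functions, so $h(s)-\lambda s$ would be bounded for some $\lambda$. Applying \eqref{eq:HB} to $tm$ with $t\to\pm\infty$ would give $-\gamma\Delta\varphi=\lambda\varphi$, which is impossible. Thus $\varphi$ has one sign. Inequality \eqref{eq:HB} is preserved when $(\varphi,h)$ is replaced by $(-\varphi,\check h)$. So we may assume that $\varphi\ge0$, that $h_*$ is finite, and that
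\begin{equation}\label{eq:HB2}
\int_\Omega\varphi\,\big(\gamma\A m-h_*(m)\big)\le C\qquad\text{for all }m\in\D .
\end{equation}

\emph{Step 2: proof of \eqref{eq:KO}.} We use a radial barrier, in the spirit of the strong maximum principle of V\'azquez \cite{Va}. Put $H(s)=1+h_*(-s)^+$ and suppose that the integral in \eqref{eq:KO} diverges. For $K>0$ let $y=0$ on $(-\infty,0]$ and
$$
\gamma y''=H(y)+K\quad\text{on }(0,\infty),\qquad y(0)=y'(0)=0 .
$$
Since $\frac\gamma2(y')^2\le(1+K)\int_0^yH$, the divergence of the integral shows that $y$ does not blow up. Thus $y\in C^{1,1}_{\rm loc}(\R)$.

Let $O\supset\varpi$ be the largest open subset of $\Omega$ on which $\varphi=0$ a.e. Take $x_0\in O$ and any ball $B_R=B_R(x_0)\Subset\Omega$, and choose $\varrho<R$ with $B_\varrho(x_0)\subset O$. Let $V\in C^\infty(\R^N)$ satisfy
$$
V(x)=\int_{|x-x_0|}^R(R/t)^{N-1}\,dt\qquad\text{for }|x-x_0|\ge\varrho .
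$$
Then $m=-y(V)$ is $C^{1,1}$ and vanishes outside $B_R$, so $m\in\D$. For $\varrho<|x-x_0|<R$ we have $V>0$, $\Delta V=0$ and $|\nabla V|\ge1$. Therefore, on this annulus,
$$
\gamma\A m=\gamma y''(V)|\nabla V|^2\ge H(-m)+K\ge h_*(m)+K .
$$
Now \eqref{eq:HB2} gives $K\int_{B_R}\varphi\le C+|h_*(0)|\int_\Omega\varphi$. As $K$ is arbitrary, $B_R\subset O$. It follows that $O$ is relatively closed in $\Omega$. So $O=\Omega$, a contradiction.

\emph{Step 3: proof of \eqref{eq:slope}.} We first check that $\Lambda<\infty$. Put $\varphi_\epsilon=e^{-\epsilon\A}\varphi$ and $m=e^{-\epsilon\A}\min(\varphi_\epsilon,1)$. Then $0\le m\le1$ and
$$
\int_\Omega\varphi\,\A m=\int_\Omega|\nabla\min(\varphi_\epsilon,1)|^2 ,
$$
which is bounded as $\epsilon\to0$ by \eqref{eq:HB2}. Hence $\min(\varphi,1)$ is a nonzero element of $H_0^1(\Omega)$ vanishing in $\varpi$, and $\Lambda<\infty$.

Suppose now that $\sigma\le\gamma\Lambda$. By convexity, $h_*(s)\le h_*(0)+\sigma s$ for $s\ge0$. Applying \eqref{eq:HB2} to $tm$ with $t\to+\infty$, we find
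\begin{equation}\label{eq:sub}
\int_\Omega\varphi\,(\gamma\A m-\sigma m)\le0\qquad\text{for }0\le m\in\D .
\end{equation}
Taking $m=\A^{-1}\xi$ with arbitrary $0\le\xi\in L^\infty(\Omega)$ gives $0\le\gamma\varphi\le\sigma\A^{-1}\varphi$. Iterating and using \eqref{eq:sob}, we get $\varphi\in L^\infty(\Omega)$. Taking $m=\varphi_\epsilon$ and letting $\epsilon\to0$, we get $\varphi\in H_0^1(\Omega)$. Define
$$
\ell(m)=\int_\Omega(\sigma\varphi m-\gamma\nabla\varphi\cdot\nabla m),\qquad m\in H_0^1(\Omega)\cap L^\infty(\Omega).
$$
For such an $m\ge0$, apply \eqref{eq:sub} to $e^{-\epsilon\A}m$ and \eqref{eq:HB2} to $-e^{-\epsilon\A}m$. In the limit,
\begin{equation}\label{eq:ell}
0\le\ell(m)\le C+\int_\Omega\varphi\,\big(\sigma m+h_*(-m)\big).
\end{equation}
Also $\ell(\varphi)\le(\sigma-\gamma\Lambda)\|\varphi\|_2^2\le0$, by the definition of $\Lambda$.

Let $0\le\theta\in C_c^\infty(\Omega)$ and $m_j=(\theta-j\varphi)^+$. Since $m_j\ge\theta-j\varphi$, we have $\ell(m_j)\ge\ell(\theta)-j\ell(\varphi)\ge\ell(\theta)$. Moreover $0\le m_j\le\theta$, and $m_j\to0$ wherever $\varphi>0$. So \eqref{eq:ell} gives
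$$
0\le\ell(\theta)\le C+h_*(0)\int_\Omega\varphi .
$$
The same bound holds for every positive multiple of $\theta$, hence $\ell(\theta)=0$. This means that $-\gamma\Delta\varphi=\sigma\varphi$ in $\Omega$, which is impossible.
\end{proof}

\subsection{Proofs of the theorems}

Assume the hypotheses of Theorem \ref{main}(a) or of Theorem \ref{nodelay}. Divide $[0,\tau]$ into finitely many intervals $[a,b]$, with every $t_k$ among the endpoints, and with $b-a\le r$ if $r>0$. Suppose that the solution has been constructed up to time $a$. By (H2), the state $z_0$ at time $a$, after a possible impulse, belongs to $\Z_q$.

For a path $w$ on $[a,b]$, let $\N_u(w)$ denote the right side of \eqref{eq:wave}, computed with this past and the control $u$. The maps $\N_u$ satisfy (N1), with constants independent of $u$, and (N2). If $r>0$, the delayed terms are determined by the past, so
\begin{equation}\label{eq:steps}
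\N_0(w)=h(w)+F\quad\text{with a fixed }F\in L^q(Q).
\end{equation}

\begin{lemma}\label{control}
Let $w\in\Y$ satisfy $Lw=\N_0(w)$ on $(a,b)\times E$, and let $0<\epsilon<1$. There are $u\in L^q(Q)$, vanishing outside $\varpi$ and for $t$ near $a$ and $b$, and $\tilde w\in\Y$ such that $L\tilde w=\N_u(\tilde w)$ in $Q$, $z_{\tilde w}(a)=z_w(a)$ and $\|z_{\tilde w}(b)-z_w(b)\|_{\Z_q}\le\epsilon$.
\end{lemma}

\begin{proof}
Write $\hat f(t,x,s)=f(t,w(t-r,x),w_t(t-r,x),s)$. By (H2), $|\hat f(t,x,s)|\le\hat\beta(t,x)$ with $\hat\beta\in L^q(Q)$. Let $W=Lw-\N_0(w)+\hat f(\cdot,\cdot,0)\in L^q(Q)$. Put $\hat u=0$ for $x\in E$ and
$$
\hat u(t,x)=\inf\{s\in\mathbb Q:\ s+\hat f(t,x,s)>W(t,x)\}\qquad\text{for }x\in\varpi .
$$
This function is measurable and $|\hat u|\le|W|+\hat\beta$. By continuity in $s$, it solves $\hat u+\hat f(t,x,\hat u)=W$ in $(a,b)\times\varpi$. Hence $Lw=\N_{\hat u}(w)$ in all of $Q$.

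Let $J_n=[a,a+1/n]\cup[b-1/n,b]$ and $u_n=(1-1_{J_n})\hat u$. Then
$$
S_n:=Lw-\N_{u_n}(w)=1_{J_n}\big(Lw-\N_0(w)\big)\longrightarrow0\quad\text{in }L^1(a,b;L^q(\Omega)).
$$
For large $n$, apply Lemma \ref{stability} with $\N=\N_{u_n}$, $\zeta=w$, $d=0$ and $S=S_n$; its constant $\alpha$ does not depend on $n$. Take $u=u_n$ and $\tilde w=w+e$.
\end{proof}

Both controllability statements therefore follow from this property:
\begin{itemize}
\item[(D)] On each interval $[a,b]$, the final states $z_w(b)$ of the paths $w\in\Y$ with $z_w(a)=z_0$ and $Lw=\N_0(w)$ on $(a,b)\times E$ are dense in $\Z_q$.
\end{itemize}
Indeed, (D) and Lemma \ref{control}, used with any target, continue the solution across each interval in turn. On the last interval we use them with the target $z_1$.

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Proposition \ref{full}, $\K=L^q(E)$. So (D) follows from \eqref{eq:steps} and Proposition \ref{reachable}.
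\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Replacing $(w,u,h)$ by $(-w,-u,\check h)$ if necessary, assume that $h$ has property (O). Then $h_*(s)\to+\infty$ as $|s|\to\infty$, and $\gamma\lambda_1(\Omega_0)<\sigma$ because $\varpi$ is regular. In particular $\Omega_0\ne\emptyset$. Fix the initial state $z_0$. Let $K\ge1-\min h_*$, and suppose that some controlled solution satisfies $\|z(\tau)-(0,-\tau K)\|_{\Z_2}<1$. It is enough to bound $K$ from above. The constants $C_i$ below depend neither on $K$ nor on the control.

Put
$$
m=\frac1\tau\int_0^\tau w\,dt,\qquad\rho=\frac1\tau\,|Pz(\tau)+\tau K-Pz_0| .
$$
Then $\|\rho\|_2\le C_1$. Identity \eqref{eq:momentum} and Jensen's inequality give $h_*(m)\in L^1(\Omega)$ and, in the sense of distributions,
\begin{equation}\label{eq:super}
-\gamma\Delta m\ge h_*(m)+K-\rho\qquad\text{in }\Omega_0 .
\end{equation}

\emph{An interior lower bound for $m$.} Let $G(s)=1-\min h_*+\min_{t\ge s}h_*(-t)$. This function is convex, nondecreasing and at least $1$, and for large $s$ it differs from $h_*(-s)$ by a constant. Let $U=-m-\gamma^{-1}\A^{-1}\rho$. Since $U\le-m$, \eqref{eq:super} gives
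$$
\gamma\Delta U\ge h_*(m)+K\ge G(U)\qquad\text{in }\Omega_0 .
$$
By Jensen's inequality, the mollifications $U_\epsilon$ satisfy $\gamma\Delta U_\epsilon\ge G(U_\epsilon)$ away from $\partial\Omega_0$.

We now apply the comparison argument of Keller and Osserman \cite{Ke,Os}. The even solution of $2N\gamma y''=G(y)$, $y(0)=y_0\ge0$, $y'(0)=0$ blows up at $\pm\varrho$, where
$$
\varrho=\sqrt{N\gamma}\int_0^\infty\Big(\int_{y_0}^{y_0+s}G\Big)^{-1/2}ds .
$$
By \eqref{eq:KO} and dominated convergence, $\varrho$ is finite and tends to $0$ as $y_0\to\infty$. Consider a cube with center $x^0$ and side $2\varrho$, compactly contained in $\Omega_0$. On it, $Y(x)=\sum_iy(x_i-x_i^0)$ satisfies $\gamma\Delta Y\le\frac12G(Y)$ and tends to $+\infty$ at the boundary. At a positive maximum of $U_\epsilon-Y$ we would have
$$
0\ge\gamma\Delta(U_\epsilon-Y)\ge G(U_\epsilon)-\tfrac12G(Y)>0 .
$$
Hence $U_\epsilon(x^0)\le Ny_0$. Consequently, on each compact subset of $\Omega_0$,
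\begin{equation}\label{eq:lower}
-m\le C_2+\gamma^{-1}\A^{-1}\rho\quad\text{a.e.},
\end{equation}
with $C_2$ depending on the subset.

\emph{The bound for $K$.} Choose a smooth open set $\Omega'\Subset\Omega_0$ with $\lambda:=\lambda_1(\Omega')<\sigma/\gamma$. A nonnegative first eigenfunction $\phi$ of $\Omega'$, extended by zero, satisfies $\Delta\phi+\lambda\phi\ge0$ in $\R^N$, by Green's formula. Mollifying it, we obtain a nonzero $0\le\varphi\in C_c^\infty(\Omega_0)$ with $\mu:=\gamma(\Delta\varphi+\lambda\varphi)\ge0$. Testing \eqref{eq:super} with $\varphi$ gives
$$
K\int\varphi\le\int\rho\varphi+\int(-m)\mu+\int\big(\gamma\lambda m-h_*(m)\big)\varphi .
$$
The first two terms are bounded above, by $\|\rho\|_2\le C_1$ and \eqref{eq:lower}. So is the third, because $0<\gamma\lambda<\sigma$ and $h_*$ is bounded below. Thus $K\le C_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nodelay}]
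We verify (D). By Proposition \ref{tracking} with $\N=\N_0$, it suffices to join $z_0$ to a given $\tilde z\in\D\times\D$ by a path with zero defect. Let $\zeta\in\Y$ be any path joining them, for instance \eqref{eq:path} with $\xi=0$. Fix $\theta\in C_c^\infty(a,b)$ with integral one. For $m\in D(\A)$, the path $\zeta+\theta m\in\Y$ has the same endpoints.

All terms of $\N_0$ act pointwise in $x$. Therefore
$$
\int_a^b\big(\N_0(\zeta+\theta m)-\N_0(\zeta)\big)(t,x)\,dt=n(x,m(x)),
$$
where $n$ is measurable in $x$, continuous in $s$, and $|n(x,s)|\le c_1|s|$ by the Lipschitz assumptions. Hence
$$
d(\zeta+\theta m)=d(\zeta)+1_E\big(\gamma\A m-n(\cdot,m)\big).
$$
We make this zero by linearization and a fixed point argument, following the scheme of Fabre, Puel and Zuazua \cite{FPZ}. For $m\in L^2(\Omega)$ write $n(\cdot,m)=c[m]\,m+e[m]$ with
$$
c[m]=\frac{n(\cdot,m)\,m}{1+m^2},\qquad e[m]=\frac{n(\cdot,m)}{1+m^2}.
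$$
Both functions are bounded by $c_1$. With $\Gamma_c$ from Lemma \ref{elliptic}, consider the map of $L^2(\Omega)$ into itself given by
$$
m\longmapsto\A^{-1}\Gamma_{c[m]}\big(1_Ee[m]-d(\zeta)\big).
$$
Its range is relatively compact. It is continuous, as one sees from Lemma \ref{elliptic} by passing to a.e.\ convergent subsequences. Schauder's theorem provides a fixed point $m\in D(\A)$. It satisfies $\gamma\A m-c[m]m=e[m]-d(\zeta)$ on $E$, that is, $d(\zeta+\theta m)=0$.
\end{proof}

\section{Final Remarks}\label{sec:final}

Let $q>N$, let $\varpi$ be regular with $\Omega_0\ne\emptyset$, and consider
$$
w_{tt}+\eta(-\Delta)^{1/2}w_t-\gamma\Delta w=1_\varpi u+h(w)
$$
with $h$ locally Lipschitz. By Theorem \ref{main}, this equation is approximately controllable in $\Z_q$ if and only if $h$ is not obstructive. The answer depends neither on $\tau$ nor on $\eta$. Definition \ref{def:obs} gives the following examples.

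\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$h(s)$&approximately controllable\\\hline
odd, or monotone, or unbounded above and below&always\\
globally Lipschitz&always\\
nonconstant polynomial&iff the degree is odd\\
$\pm|s|\log^\nu(1+|s|)$, $\nu>0$&iff $\nu\le2$\\
$(s^-)^2+\sigma s^+$, $\sigma\ge0$&iff $\sigma\le\gamma\lambda_1(\Omega_0)$
\end{tabular}
\end{center}

\noindent The logarithmic family satisfies (H1) with $q=2$ in every dimension, so its threshold holds in the energy space as well.

The last example shows that the hypothesis $r>0$ cannot be removed from Theorem \ref{main}(a). Take $h(w)=(w^-)^2$, $f=\sigma\,w(t-r)^+$ with $\sigma>\gamma\lambda_1(\Omega_0)$, and no memory or impulses. This system is approximately controllable for every $r>0$, but not for $r=0$. So an arbitrarily small delay can create controllability, and the principle that delays do not affect controllability, conjectured in \cite{GL}, needs a restriction such as the one in Theorem \ref{nodelay}.

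Our construction gives no estimate of the size of the controls. We also leave open the exact criterion for control regions that are not regular, and the case of undelayed superlinear terms that depend on the velocity. For the latter, whenever (N1) and (N2) hold, Proposition \ref{tracking} still reduces the construction of trajectories to finding paths with small defect.

\end{document}
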